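\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,dsfont,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\X}[1]{\boldsymbol{X_{#1}}}
\newcommand{\Z}[1]{\boldsymbol{Z_{#1}}}

\begin{document}

\title{A Short Proof of the Antithetic Integral Control Theorems for Uncertain Unimolecular Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Briat and Khammash used linear programs to characterize the ergodicity and output-controllability of unimolecular stochastic reaction networks under interval, robust, sign, and structural uncertainty, the last for conversions of the form $\X{i}\to\X{j}$. They deduced that antithetic integral control tracks sufficiently large set-points when the closed loop is irreducible. We give a short self-contained proof of these four theorems. One four-term Foster--Lyapunov function handles the closed loop and gives the exact range of set-points. One Perron--Frobenius identity handles structural ergodicity, with no restriction on the conversions. The printed statements need some corrections, which we justify. In particular, the interval and robust conditions are shown to be necessary when each open-loop network is irreducible or has a globally convergent mean, and this proviso cannot be omitted.\\

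\noindent Keywords. \emph{Stochastic reaction networks; Antithetic integral control; Foster--Lyapunov functions; Metzler matrices; Robustness}
\end{abstract}

\section{Introduction}

The antithetic integral controller of Briat, Gupta and Khammash \cite{BGK} uses two mutually annihilating species to drive the mean abundance of a chosen species to a set-point. Their nominal theorem concerns a unimolecular network with stable and output-controllable mean dynamics. If the closed loop is irreducible and the set-point is large enough, then the loop is ergodic and tracks the set-point, whatever the gain. Since rate parameters are seldom known exactly, Briat and Khammash extended this theorem to families of networks in \cite{BKcdc,BKifac} and unified the extensions in \cite{BK}. The main results there are Theorems 27, 33, 36 and 40, which cover interval, robust, sign, and structural uncertainty.

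The proofs in \cite{BK} import the nominal theorem, which is proved in the supplement of \cite{BGK}, together with results on sign-stability and on the signs of inverses of Metzler matrices; see \cite{Bsign}. They also use explicit perturbations of the certificates, a continuation argument for determinants, a rescaling lemma, a determinant factorization, and LaSalle's principle.

Our purpose is to prove the four theorems, and the nominal one, without these ingredients. Besides elementary Markov chain theory, we quote only Perron--Frobenius theory and Foster's criterion. There are two main steps. The first is that
\[
V=u_1^2+\max(u_n,0)^2+(v^Tx)^2+mz_1,\qquad u_n=n(z_1-z_2)-\theta w^Tx,
\]
is a Foster--Lyapunov function for the closed loop. Here $v$ and $w$ certify stability and output-controllability, and $n,m$ are large constants. This works for every set-point above the uncontrolled mean, which is the exact range. The second step is the identity \eqref{eq:perron}, which reduces structural ergodicity to counting the products of each reaction. What remains follows from monotonicity and triangularity.

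We prove the theorems with the corrections described in Convention \ref{conv} and Remarks \ref{rem:rob} and \ref{rem:str}. The auxiliary results of \cite{BK} on bimolecular networks are not considered.

Several ingredients are known. The function $v^Tx$ is used in \cite{GBK}, and the integrator $z_1-z_2$ and the vector $w$ belong to the analysis of \cite{BGK}. We have not consulted the supplement of \cite{BGK} and claim no priority for the individual terms of $V$. The need for an achievable set-point is discussed in \cite{BGK,BKdelay}. The combination $z_2+\theta w^Tx$ occurs in the work of Wafi, de Oliveira and Sontag \cite{WOS} on the deterministic loop. The reduction to extreme matrices comes from \cite{BKcdc,BKifac}, and the acyclicity test for sign-matrices can be found in \cite{Bsign}. Our open-loop arguments are standard for branching processes, and a much fuller classification is given by Wu, Kang and Jia \cite{WKJ}. Finally, the counting criterion of Section \ref{sec:str} is a close relative of the topological criterion for autocatalysis of Unterberger and Nghe \cite{UN}.

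\medskip
\noindent\textbf{Outline.} Section \ref{sec:prel} treats a single network and contains the closed-loop proof. Section \ref{sec:notions} defines the uncertain families. Sections \ref{sec:int} to \ref{sec:str} prove the four theorems, and Section \ref{sec:ex} gives examples.

\medskip
\noindent\textbf{Notations.} Inequalities between vectors or matrices, and the function $\sgn$, are entrywise. We write $e_i$ for the $i$th unit vector, $\one$ for a vector of ones, $\one_J$ for the indicator vector of a set $J$, and $a_+=\max(a,0)$. The largest real part of an eigenvalue of $M$ is $\lambda(M)$. The mean of $f$ under a distribution $\pi$ is $\pi(f)$. The positive constants $c,C$ may change from line to line.

\section{Preliminaries}\label{sec:prel}

\subsection{Linear positive systems}

A square matrix $M$ is \emph{Metzler} if $M_{ij}\ge0$ for $i\ne j$, and \emph{Hurwitz} if $\lambda(M)<0$. The graph of a Metzler matrix has an edge $j\to i$ when $i\neq j$ and $M_{ij}>0$. We say that $j$ \emph{leads to} $i$ if there is a path from $j$ to $i$, possibly of length zero. We use two textbook facts on Metzler matrices \cite[Chapters 2 and 6]{BP}:
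\begin{enumerate}
\item[(P1)] $\lambda(M)$ is an eigenvalue with nonnegative left and right eigenvectors. They are positive if the graph is strongly connected.
\item[(P2)] $M$ is Hurwitz if and only if $v^TM<0$ for some $v>0$.
\end{enumerate}
The system $(M,e_1,e_\ell^T)$, $M\in\R^{d\times d}$, is \emph{output-controllable} if $e_\ell^TM^ne_1\ne0$ for some $0\le n<d$. Equivalently, $(e^{Mt})_{\ell1}$ is not identically zero.

\begin{lemma}\label{lem:path}
Let $M$ be Metzler. Then $(M,e_1,e_\ell^T)$ is output-controllable if and only if $1$ leads to $\ell$. If $M$ is also Hurwitz, then:
\begin{enumerate}[(a)]
\item $-M^{-1}\ge0$, and its $(i,j)$ entry is positive if and only if $j$ leads to $i$;
\item $1$ leads to $\ell$ if and only if $w^TM+e_\ell^T=0$ for some $w\ge0$ with $w_1>0$;
\item if $v>0$, $\alpha>0$ and $v^T(M+\alpha I)\le0$, then $-e_\ell^TM^{-1}\le v^T/(\alpha v_\ell)$.
\end{enumerate}
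\end{lemma}
\begin{proof}
Choose $c$ with $M+cI\ge0$ and expand $e^{Mt}=e^{-ct}\sum_n t^n(M+cI)^n/n!$. For $t>0$, the $(i,j)$ entry is positive if $j$ leads to $i$ and zero otherwise. This gives the first claim, and also (a), since $-M^{-1}=\int_0^\infty e^{Mt}dt$. In (b), the only solution is $w^T=-e_\ell^TM^{-1}$. For (c), multiply $\alpha v_\ell e_\ell^T\le\alpha v^T\le-v^TM$ on the right by $-M^{-1}$.
\end{proof}

Call a nonnegative square matrix \emph{acyclic} if its diagonal is zero and its graph has no cycle.

\begin{lemma}\label{lem:acyclic}
A square matrix $N\ge0$ is acyclic if and only if $v^T(\sgn(N)-I)<0$ for some $v>0$.
\end{lemma}
\begin{proof}
The inequality forces $v_i<v_j$ whenever $N_{ij}>0$, which excludes loops and cycles. Conversely, if $N$ is acyclic, then a reordering of the indices makes $\sgn(N)-I$ triangular with diagonal $-1$, and (P2) applies.
\end{proof}

\subsection{Unimolecular stochastic reaction networks}

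A unimolecular network has species $\X1,\ldots,\X d$ and finitely many reactions. Reaction $r$ has a rate $\rho_r$ and moves the state $x\in\mathbb{Z}_{\ge0}^d$ by $\zeta_r\ne0$. It is of one of two kinds:
\begin{itemize}
\item zeroth-order, with propensity $a_r(x)=\rho_r$ and $\zeta_r\ge0$;
\item first-order, with reactant $j(r)$, propensity $a_r(x)=\rho_rx_{j(r)}$ and product vector $\zeta_r+e_{j(r)}\ge0$.
\end{itemize}
A reaction with zero rate is regarded as absent. The Markov process $X(t)$ has the generator
\[
Lf(x)=\sum_ra_r(x)\,[f(x+\zeta_r)-f(x)].
\]
The identity $\sum_ra_r(x)\zeta_r=Ax+b_0$ defines the \emph{characteristic matrix} $A$, which is Metzler, and the \emph{offset vector} $b_0\ge0$. As the propensities are affine, the process does not explode and $\frac{d}{dt}\E[X]=A\E[X]+b_0$; see \cite{AK}.

A network is \emph{irreducible} if all its states communicate. It is \emph{ergodic} if its law $p_x(t)$ converges, from every initial state $x$, to a unique stationary distribution $\pi$. We use Foster's criterion in the following form; see \cite[Theorems 2.1 and 4.2]{MT} and \cite[Theorem 3.6.2]{Norris}.
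\begin{enumerate}
\item[(F)] Consider an irreducible chain on a countable set, with finitely many transitions out of each state. Suppose that $LV\le C-h$, where $V,h\ge0$ have finite sublevel sets. Then the chain is nonexplosive and ergodic, and $\pi(h)<\infty$.
\end{enumerate}

\subsection{Ergodicity of unimolecular networks}

\begin{proposition}\label{prop:open}
For a unimolecular network, the following hold:
\begin{enumerate}[(a)]
\item If $A$ is Hurwitz, then the network is exponentially ergodic and $\E[X(t)]\to-A^{-1}b_0$.
\item If the network is ergodic, then $\lambda(A)\le0$, and for every nonempty set $J$ of species some reaction decreases $\one_J^Tx$.
\item If the network is ergodic, and either it is irreducible or its mean has a finite limit independent of the initial state, then $A$ is Hurwitz.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The mean converges by its differential equation. Since molecules evolve independently, the process started at $x$ is the sum of the process started at $0$ and the progeny of the initial molecules. The latter has mean $e^{At}x$. In total variation, therefore,
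\[
\|p_x(t)-p_0(t)\|\le\one^Te^{At}x\le Ce^{-ct}\one^Tx.
\]
Average over $x$ with law $p_0(s)$, whose mean is bounded in $s$. This gives $\|p_0(t+s)-p_0(t)\|\le Ce^{-ct}$. So all the $p_x(t)$ converge exponentially to one limit, which is then the unique stationary distribution.

(b), (c) If $\one_J^Tx$ never decreases, then large initial states give $\pi(\one_J^Tx\ge n)=1$ for all $n$, which is impossible.

Now suppose that $\lambda:=\lambda(A)\ge0$. Take a left eigenvector $u\ge0$ and put $f(x)=u^Tx$ and $\beta=u^Tb_0$, so that $Lf=\lambda f+\beta$. If $u_j=0$, then the numbers $\rho_ru^T\zeta_r$ with $j(r)=j$ are nonnegative and sum to $\lambda u_j=0$, so they all vanish. Hence the reactions that change $f$ have total propensity at most $C(f+\beta)$. For $g_s=e^{-sf}$, $0<s\le1$, the function $Lg_s$ is thus bounded, so Dynkin's formula applies. Taylor's formula gives
\[
Lg_s\le sg_s\,[-\lambda f-\beta+Cs(f+\beta)],
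\]
with $C$ independent of $s$.

If $\lambda>0$, then $Lg_s\le0$ for small $s$, so $\E[g_s(X(t))]\le g_s(X(0))$. Ergodicity yields $0<\pi(g_s)\le\inf_xg_s(x)=0$, a contradiction. This proves (b).

If $\lambda=0$, then $\pi(Lg_s)=0$ gives $\beta\pi(g_s)\le C\pi(s(f+\beta)e^{-sf})$. Letting $s\to0$, we get $\beta=0$ by bounded convergence. Then the process cannot leave $\{f=0\}$, and $\E[f(X(t))]=f(X(0))$ for all $t$. Both alternatives in (c) fail.
\end{proof}

\subsection{Antithetic integral control of unimolecular networks}

The closed loop is obtained by adding the species $\Z1,\Z2$ and the reference, measurement, comparison and actuation reactions
\[
\emptyset\xrightarrow{\ \mu\ }\Z1,\qquad
\emptyset\xrightarrow{\ \theta X_\ell\ }\Z2,\qquad
\Z1+\Z2\xrightarrow{\ \eta\ }\emptyset,\qquad
\emptyset\xrightarrow{\ kZ_1\ }\X1 .
\]
In this subsection $L$ denotes the closed-loop generator, so that
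\begin{equation}\label{eq:L}
Lx=Ax+b_0+kz_1e_1,\qquad Lz_1=\mu-\eta z_1z_2,\qquad L(z_1-z_2)=\mu-\theta x_\ell .
\end{equation}
Given $\mu,\theta>0$, we call the network \emph{regulated} if, for all $\eta,k>0$, the closed loop is ergodic and $\E[X_\ell(t)]\to\mu/\theta$ from every initial state.

\begin{theorem}\label{th:nom}
Consider a unimolecular network with irreducible closed loop. Assume that $A$ is Hurwitz and that $(A,e_1,e_\ell^T)$ is output-controllable. Then the network is regulated if and only if
\begin{equation}\label{eq:sharp}
\frac\mu\theta>-e_\ell^TA^{-1}b_0 .
\end{equation}
In that case, the first and second moments of $X(t)$ are bounded and converge. Condition \eqref{eq:sharp} follows from the condition used in \cite{BGK,BK}, namely
\begin{equation}\label{eq:old}
\frac\mu\theta>\frac{v^Tb_0}{\alpha v_\ell}\quad\text{for some $v>0$ and $\alpha>0$ with }v^T(A+\alpha I)\le0 .
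\end{equation}
\end{theorem}
\begin{proof}
The last claim follows from Lemma \ref{lem:path}(c). Let $w^T=-e_\ell^TA^{-1}$, so that $w\ge0$ and $w_1>0$. By (P2), choose $v>0$ and $\alpha>0$ with $v^T(A+\alpha I)\le0$.

\smallskip
\emph{Ergodicity.} Assume \eqref{eq:sharp}. Then $\delta:=\mu-\theta w^Tb_0$ and $\kappa:=k\theta w_1$ are positive. For $n\ge1$, set
\[
y=v^Tx,\qquad u_n=n(z_1-z_2)-\theta w^Tx .
\]
From \eqref{eq:L} we get $Lu_n=n\mu-(n-1)\theta x_\ell-\theta w^Tb_0-\kappa z_1$, and so
\[
Lu_1=\delta-\kappa z_1,\qquad Lu_n\le n\mu-\kappa z_1,\qquad Ly\le-\alpha y+kv_1z_1+v^Tb_0 .
\]

Write $R$ for any term $C(1+y+z_1)$, where $C$ may depend on $n$. The comparison reaction changes none of the linear functions $y,u_1,u_n$, and every other propensity is at most $R$. Also, $(a+h)_+^2\le(a_++h)^2$ for all real $a,h$. Each of these three functions $f$ therefore satisfies
\[
Lf^2\le2fLf+R,\qquad Lf_+^2\le2f_+Lf+R .
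\]
Using $u_1\le z_1-z_2$ and $u_n\le(u_n)_+\le nz_1$, we obtain
\begin{align*}
Lu_1^2&\le-2\delta z_2+2\kappa z_1z_2+2\kappa\theta z_1w^Tx+R,\\
L(u_n)_+^2&\le-2\kappa nz_1^2+2\kappa nz_1z_2+2\kappa\theta z_1w^Tx+R,\\
Ly^2&\le-2\alpha y^2+2kv_1z_1y+R.
\end{align*}

The terms coupling $z_1$ and $x$ add up to at most $Kz_1y$, where \emph{$K$ does not depend on $n$}. Fix $n\ge1$ with $4\alpha\kappa n\ge K^2$, so that $Kz_1y\le\alpha y^2+\kappa nz_1^2$. The terms in $z_1z_2$ are cancelled by $mLz_1$, with $m=2\kappa(n+1)/\eta$. Thus
\[
V:=u_1^2+(u_n)_+^2+y^2+mz_1
\]
satisfies
\begin{equation}\label{eq:drift}
LV\le-2\delta z_2-\kappa nz_1^2-\alpha y^2+R\le C-c\,(z_2+z_1^2+y^2).
\end{equation}
A bound on $V$ bounds $x$ and $z_1$, and then $z_2$ through $u_1$. By (F), the closed loop is ergodic and $\pi(z_2+z_1^2+y^2)<\infty$.

\smallskip
\emph{Tracking.} In the stationary process, $Z_1-Z_2$ has a finite and constant mean. It jumps by $+1$ at rate $\mu$ and by $-1$ at rate $\theta X_\ell$, so $\pi(x_\ell)=\mu/\theta$. For any initial state $\xi$, irreducibility gives $\pi(\xi)>0$, and stationarity gives $p_\xi(t)\le\pi/\pi(\xi)$ for all $t$. By dominated convergence, the expectation of every $\pi$-integrable function is bounded in $t$ and tends to its stationary value. This applies to $x_i$ and $x_ix_j$.

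\smallskip
\emph{Necessity.} Suppose that the network is regulated. Only reactions with affine propensities create molecules, so the means are finite and $\frac{d}{dt}\E[X]=A\E[X]+b_0+k\E[Z_1]e_1$. Since $e^{As}\ge0$, variation of constants gives
\[
\E[X_\ell(t)]\ge\int_0^te_\ell^Te^{As}\big(b_0+k\,\mathbb{P}(Z_1(t-s)\ge1)\,e_1\big)\,ds .
\]
Letting $t\to\infty$, we find $\mu/\theta\ge w^Tb_0+kw_1\pi(z_1\ge1)>w^Tb_0$.
\end{proof}

\begin{remark}
The function $V$ is continuously differentiable, and the same computation gives \eqref{eq:drift} for its derivative along the deterministic rate equations of the loop. For a Hurwitz, output-controllable network satisfying \eqref{eq:sharp}, their nonnegative solutions are therefore bounded. For $b_0=0$, boundedness was proved in \cite{WOS} by estimates along trajectories.
\end{remark}

\section{Ergodicity and output-controllability of uncertain networks}\label{sec:notions}

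A first-order reaction is a \emph{degradation} if $\zeta_r\le0$, is \emph{catalytic} if $\zeta_r\ge0$, and is a \emph{conversion} otherwise. Grouping the rates accordingly, we write
\[
A(\rho_{dg},\rho_{ct},\rho_{cv})=\sum_{r\text{ first-order}}\rho_r\zeta_re_{j(r)}^T .
\]
This matrix is nonincreasing in $\rho_{dg}$ and nondecreasing in $\rho_{ct}$.

An uncertain network is a family of unimolecular networks on the same species. The family is called ergodic, or output-controllable, if each member is, with input $e_1$ and output $e_\ell^T$. The four settings of \cite{BK} are the following.
\begin{itemize}
\item \emph{Interval.} The characteristic matrices fill the set $\{A:A^-\le A\le A^+\}$, where $A^-\le A^+$ are Metzler, and the offsets lie in $[b_0^-,b_0^+]$.
\item \emph{Robust.} The reactions are fixed and the first-order rates range independently over the compact boxes $[\rho_\bullet^-,\rho_\bullet^+]$, $\bullet\in\{dg,ct,cv\}$. The zeroth-order rates range over any given set.
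\item \emph{Sign.} The characteristic matrices fill the set $\mathcal{Q}(S_A)$ of matrices with a given Metzler sign pattern $S_A$. As in \cite{BK}, the pattern is read off the reactions: if some reaction decreases $x_j$, then the $j$th diagonal sign is negative.
\item \emph{Structural.} The reactions are fixed and the rates take all positive values.
\end{itemize}
The hypothesis of \cite{BK} that the networks be open will not be needed.

\begin{convention}\label{conv}
In Sections \ref{sec:int} and \ref{sec:rob} only, a \emph{reducible} open-loop network counts as ergodic only if, in addition, its mean has a finite limit independent of the initial state.
\end{convention}

This changes nothing for irreducible networks, which are the setting of the ergodicity criteria invoked in the original proofs. Without it, the implications from (a) to (b) in the next two theorems are false; see Section \ref{sec:exconv}. No other implication depends on it.

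\section{Interval results}\label{sec:int}

\begin{theorem}[{cf.\ \cite[Theorem 27]{BK}}]\label{th:int}
For an interval family, under Convention \ref{conv}, the following are equivalent:
\begin{enumerate}[(a)]
\item The family is ergodic and output-controllable.
\item There are $v>0$ and $w\ge0$ with $v^TA^+<0$, $w_1>0$ and $w^TA^-+e_\ell^T=0$.
\end{enumerate}
When they hold, every member with irreducible closed loop is regulated provided that $\mu/\theta>-e_\ell^T(A^+)^{-1}b_0^+$. In particular, it suffices that for some $\alpha>0$, some $q>0$ and all $0\le\Delta\le A^+-A^-$,
\begin{equation}\label{eq:intbound}
\frac\mu\theta>\frac{q^T(A^+-\Delta)^{-1}b_0^+}{\alpha\,q^T(A^+-\Delta)^{-1}e_\ell},\qquad q^T\big(\alpha(A^+-\Delta)^{-1}+I\big)\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
Assume (a). The matrices $A^\pm$ belong to members of the family, so they are Hurwitz by Proposition \ref{prop:open}(c). Then (P2) provides $v$ and Lemma \ref{lem:path} provides $w$.

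Assume (b). Every member has $v^TA\le v^TA^+<0$, so $A$ is Hurwitz and Proposition \ref{prop:open}(a) applies. By Lemma \ref{lem:path}(b), $1$ leads to $\ell$ in the graph of $A^-$, which is contained in that of $A$. This proves (a).

Next, $A^{-1}-(A^+)^{-1}=(A^+)^{-1}(A^+-A)A^{-1}\ge0$. Hence the first set-point bound implies \eqref{eq:sharp} for every member, and Theorem \ref{th:nom} applies. That bound follows from the case $\Delta=0$ of \eqref{eq:intbound}, by Lemma \ref{lem:path}(c) with $M=A^+$ and the positive row vector $-q^T(A^+)^{-1}$.
\end{proof}

\section{Robust results}\label{sec:rob}

Define $A^+(\rho_{cv})=A(\rho_{dg}^-,\rho_{ct}^+,\rho_{cv})$ and $A^-(\rho_{cv})=A(\rho_{dg}^+,\rho_{ct}^-,\rho_{cv})$.

\begin{theorem}[{cf.\ \cite[Theorem 33]{BK}}]\label{th:rob}
For a robust family, under Convention \ref{conv}, the following are equivalent:
\begin{enumerate}[(a)]
\item The family is ergodic and output-controllable.
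\item There are functions $v(\rho_{cv})>0$ and $w(\rho_{cv})\ge0$ on $[\rho_{cv}^-,\rho_{cv}^+]$ with
\[
v(\rho_{cv})^TA^+(\rho_{cv})<0,\qquad w_1(\rho_{cv})>0,\qquad w(\rho_{cv})^TA^-(\rho_{cv})+e_\ell^T=0 .
\]
\end{enumerate}
When they hold, a member with irreducible closed loop is regulated if and only if it satisfies \eqref{eq:sharp}. In particular, it suffices that for some $\alpha>0$,
\begin{equation}\label{eq:robbound}
\frac\mu\theta>\frac{v(\rho_{cv})^Tb_0}{\alpha\,v_\ell(\rho_{cv})},\qquad v(\rho_{cv})^T\big(A^+(\rho_{cv})+\alpha I\big)\le0 .
\end{equation}
\end{theorem}
\begin{proof}
The proof of the equivalence in Theorem \ref{th:int} used only that all the characteristic matrices lie between those of two members. For fixed $\rho_{cv}$, this is true with $A^\pm(\rho_{cv})$. That proof gives the equivalence and shows that every $A$ is Hurwitz. Since $A\le A^+(\rho_{cv})$, condition \eqref{eq:robbound} implies \eqref{eq:old}. Now apply Theorem \ref{th:nom}.
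\end{proof}

\begin{remark}\label{rem:rob}
The statement in \cite{BK} has two misprints. It asks for $w>0$, which is impossible if some species does not lead to $\ell$; the linear program following it has $w\ge0$. It also has the row vector $v^TA^+$ in place of the numerator in \eqref{eq:robbound}. As observed there, $v$ can be chosen polynomial of degree at most $d-1$: take $v^T=\one^T\adj(-A^+)=\det(-A^+)\one^T(-A^+)^{-1}$.
\end{remark}

\section{Sign results}\label{sec:sign}

\begin{theorem}[{cf.\ \cite[Theorem 36]{BK}}]\label{th:sign}
For a sign family, the following are equivalent:
\begin{enumerate}[(a)]
\item The family is ergodic and output-controllable.
\item There are $v>0$ and $w\ge0$ with $v^T\sgn(S_A)<0$, $w_1>0$ and $w^T\sgn(S_A)+e_\ell^T=0$.
\end{enumerate}
When they hold, a member with irreducible closed loop is regulated if and only if it satisfies \eqref{eq:sharp}, and in particular if it satisfies \eqref{eq:old}.
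\end{theorem}
\begin{proof}
Either statement implies that $S_A$ has a negative diagonal and that its graph has no cycle. Under (b), the inequality $v^T\sgn(S_A)<0$ forces the diagonal to be $-1$, and Lemma \ref{lem:acyclic} excludes cycles. Under (a), the diagonal is negative by Proposition \ref{prop:open}(b) with $J=\{j\}$. The adjacency matrix of a cycle would have the eigenvalue $1$ and be a limit of matrices in $\mathcal{Q}(S_A)$, whereas these all have $\lambda(A)\le0$.

After a reordering of the species, every matrix in $\mathcal{Q}(S_A)$ is therefore triangular with negative diagonal, and so is Hurwitz. This includes $\sgn(S_A)$. Thus the family is ergodic and $v$ exists. As all these matrices have the same graph, Lemma \ref{lem:path} shows that $w$ exists exactly when the family is output-controllable. Theorem \ref{th:nom} gives the last claim.
\end{proof}

\section{Structural results}\label{sec:str}

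\subsection{Structural ergodicity of unimolecular networks}

In a structural family, the graph of $A$ does not depend on the rates. Call its strongly connected components \emph{classes}. For a first-order reaction $r$ whose reactant lies in the class $J$, put
\[
\sigma_r=\one_J^T\zeta_r=(\text{number of product molecules of $r$ in $J$})-1 .
\]

\begin{proposition}\label{prop:str}
For a structural family, the following are equivalent:
\begin{enumerate}[(a)]
\item The family is ergodic.
\item $\sigma_r\le0$ for every first-order reaction, and each class contains the reactant of a reaction with $\sigma_r=-1$.
\item $A$ is Hurwitz for all positive rates.
\end{enumerate}
\end{proposition}
\begin{proof}
Ordering the classes makes $A$ block triangular, so its spectrum is that of its diagonal blocks $A_J$. By (P1), $A_J\phi=\lambda(A_J)\phi$ for some $\phi>0$. Summing the coordinates gives
\begin{equation}\label{eq:perron}
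\lambda(A_J)\,\one^T\phi=\sum_{r:\ j(r)\in J}\sigma_r\,\rho_r\,\phi_{j(r)} .
\end{equation}
Hence (b) implies (c). By Proposition \ref{prop:open}(a), (c) implies (a).

Assume (a) and fix a class $J$. By Proposition \ref{prop:open}(b), some reaction decreases $\one_J^Tx$. Its reactant lies in $J$ and it has $\sigma_r=-1$. Reactions of this kind have no product in $J$, so the graph of $A_J$ stays strongly connected when their rates are set to zero. Thus \eqref{eq:perron} remains valid for the modified block, and now has no negative term. If some reaction with reactant in $J$ had $\sigma_r>0$, we would get $\lambda(A_J)>0$. By continuity this would persist for small positive values of those rates, contrary to Proposition \ref{prop:open}(b).
\end{proof}

\subsection{Structural antithetic integral control}

Let $A_\one=A(\one,0,\one)$ be the matrix with unit degradation and conversion rates and no catalysis. Let $S_{ct}$ have the columns $\zeta_r$, and $W_{ct}$ the rows $e_{j(r)}^T$, where $r$ runs over the $n_{ct}$ catalytic reactions. Let $\Sigma=\sgn(A(\one,\one,\one))$.

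\begin{theorem}[{cf.\ \cite[Theorem 40]{BK}}]\label{th:str}
For a structural family in which every conversion has the form $\X i\to\X j$, the following are equivalent:
\begin{enumerate}[(a)]
\item The family is ergodic and output-controllable.
\item There are $v_c\in\R^d_{>0}$, $v_d\in\R^{n_{ct}}_{>0}$ and $w\in\R^d_{\ge0}$ with
\begin{gather}
v_c^TA_\one<0,\qquad v_d^T\big(\sgn(-W_{ct}A_\one^{-1}S_{ct})-I\big)<0,\label{eq:str1}\\
w_1>0,\qquad w^T\big(\Sigma-(d+1)I\big)+e_\ell^T=0 .\label{eq:str2}
\end{gather}
\end{enumerate}
When they hold, a member with irreducible closed loop is regulated if and only if it satisfies \eqref{eq:sharp}, and in particular if it satisfies \eqref{eq:old}.
\end{theorem}
\begin{proof}
The Metzler matrix $\Sigma-(d+1)I$ has negative column sums, so it is Hurwitz. It has the same graph as $A$. By Lemma \ref{lem:path}, \eqref{eq:str2} is feasible exactly when the family is output-controllable.

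It remains to match \eqref{eq:str1} with ergodicity. Each implies that $A_\one$ is Hurwitz, by (P2), Proposition \ref{prop:str} and $A_\one\le A(\one,\one,\one)$. We may therefore assume this. The second half of Proposition \ref{prop:str}(b) then holds automatically. Indeed, if it failed for a class $J$, we would have $\one_J^TA_\one\ge0$, and multiplying by $-A_\one^{-1}\ge0$ would give $\one_J\le0$.

Degradations and conversions have at most one product, so they satisfy $\sigma_r\le0$. Call $j(s)\to i$ a \emph{catalytic step} if $s$ is catalytic and $(\zeta_s)_i>0$, allowing $i=j(s)$. The first half of Proposition \ref{prop:str}(b) fails exactly when some catalytic step stays in its class. This means that some closed walk of conversions and catalytic steps contains a catalytic step.

Let $N=-W_{ct}A_\one^{-1}S_{ct}\ge0$. By Lemma \ref{lem:path}(a), $N_{rs}>0$ exactly when a catalytic step of $s$, followed by zero or more conversions, reaches $j(r)$. Cutting a closed walk at its catalytic steps shows that a walk of the above kind exists exactly when $N$ is not acyclic. So the family is ergodic if and only if $N$ is acyclic. By Lemma \ref{lem:acyclic}, this is the second condition in \eqref{eq:str1}.

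The last claim follows from Proposition \ref{prop:str}(c) and Theorem \ref{th:nom}.
\end{proof}

\begin{remark}\label{rem:str}
Apart from the dimension of $v_d$, statement (b) corrects the one in \cite{BK} in two places. First, the minus sign inside $\sgn$ is missing there. Since $W_{ct}A_\one^{-1}S_{ct}\le0$, the printed inequality holds for every $v_d>0$. Second, the diagonal shift is missing, although a shift is present in \cite[Proposition 39]{BK}. It is needed: the network $\X1\rightleftharpoons\X2\to\emptyset$ with $\ell=2$ satisfies (a), but $w^T\Sigma=(w_2-w_1,\,w_1-w_2)$ never equals $-e_2^T$.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Gene expression: the range of set-points}

Consider $\emptyset\to\X1$, $\X1\to\X1+\X2$, $\X1\to\emptyset$ and $\X2\to\emptyset$, with unit rates and $\ell=2$. The closed loop is irreducible and $-e_2^TA^{-1}b_0=1$. By Theorem \ref{th:nom}, the network is regulated exactly when $\mu/\theta>1$. Condition \eqref{eq:old} requires $(1-\alpha)v_1\ge v_2$, and hence $\mu/\theta>1/(\alpha(1-\alpha))\ge4$.

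\subsection{A conversion with two products}

Consider $\X1\to\X2+\X3$, $\X2\to\X1$, $\X2\to\emptyset$ and $\X3\to\emptyset$. The first reaction is excluded from Theorem \ref{th:str}, but Proposition \ref{prop:str} applies. The classes are $\{1,2\}$ and $\{3\}$, and the values of $\sigma_r$ are $0,0,-1,-1$. The network is therefore structurally ergodic. Adding $\X3\to\X1$ merges the classes and gives the first reaction $\sigma_r=1$, so structural ergodicity is lost.

\subsection{A critical network: the need for Convention \ref{conv}}\label{sec:exconv}

Take $d=\ell=1$, with $\X1\to\emptyset$ at rate $1$ and $\X1\to2\X1$ at a rate in $[1/2,1]$. This is both an interval and a robust family. Each member is open and output-controllable, and has an irreducible closed loop. Each open-loop process is a subcritical or critical branching process, so it dies out and its law converges to the point mass at $0$. However, $A^+=0$, and statement (b) of Theorems \ref{th:int} and \ref{th:rob} fails. For reducible networks, convergence in law alone does not imply those conditions.

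\end{document}
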